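# A direct proof of the trivial solutions theorem in bipartite top ranking

Claude

*Autonomous unpublished manuscript*

**Abstract** In bipartite top ranking, one orders instances with binary labels so that positives fill the first places of the list. Menon (2019) determined all optimal scorers for a standard objective for this task, the positives at the top (PTop) risk, and concluded that label noise can force them to be constant. We give a simpler proof of the full characterisation. One pointwise inequality compares a candidate scorer with an arbitrary rival: its average shows that every candidate is optimal, and its equality case shows that nothing else is. The same comparison extends the result to all non-increasing losses.

**Keywords** Bipartite ranking, positives at the top, Bayes-optimal scorers

## 1 Optimal scorers for top ranking

Readers of a ranked list seldom get far beyond its beginning. This has motivated objectives that judge the positives against the *highest ranked* negative, rather than against a typical one (Rudin, 2009; Agarwal, 2011; Li et al, 2014). The population version of such an objective is the PTop risk.

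Which scorers minimise this risk? Menon (2019, Proposition 1) gave a complete answer for finite instance spaces: instances that can receive either label must all be tied, so that under pervasive noise only constant scorers are optimal. His proof, the only one known to us, converts the risk into a constrained optimisation problem and solves it one instance at a time.

In this paper, we show that the conversion can be skipped. The answer may be checked directly against the definition of the risk, with no auxiliary problem and no lemmas. We make two contributions:

**C1**: we derive both inclusions of Menon's characterisation from one pointwise comparison (Proposition 1).

**C2**: we use the same comparison to find the optimal scorers when the loss is only assumed non-increasing (Proposition 2).

## 2 Background and notation

We keep the notation of Menon (2019), collected in Table 1.

| Symbol | Meaning | Symbol | Meaning |
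|---|---|---|---|
| $D$ | Joint distribution | $\phi$ | Margin loss |
| $P, Q$ | Class-conditionals | $R_{\mathrm{ptop}}$ | PTop risk |
| $\eta$ | Class-probability | $\mathcal F^*$ | Candidate scorers |

**Table 1** Main symbols.

**Distributions.** Let $\mathcal X$ be finite, and let $(\mathsf X,\mathsf Y)\sim D$ take values in $\mathcal X\times\{\pm1\}$, with both labels having positive probability. Write $P$ and $Q$ for the laws of $\mathsf X$ given $\mathsf Y=1$ and $\mathsf Y=-1$, and $\eta(x)=\mathbb P(\mathsf Y=1\mid \mathsf X=x)$. We discard instances of probability zero, as $\eta$ is undefined there and their scores never enter the risk. Thus,

$$\operatorname{supp}(P)=\{x:\eta(x)>0\},\qquad \operatorname{supp}(Q)=\{x:\eta(x)<1\}.$$

**Losses and risks.** By a *margin loss* we mean a non-increasing $\phi\colon\mathbb R\to\mathbb R_+$. The *PTop risk* of a *scorer* $f\colon\mathcal X\to\mathbb R$ is

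$$R_{\mathrm{ptop}}(f)\doteq\max_{x'\in\operatorname{supp}(Q)}\ \mathbb E_{\mathsf X\sim P}\big[\phi(f(\mathsf X)-f(x'))\big].\tag{1}$$

Its minimisers over all scorers are called *Bayes-optimal*.

**Earlier analyses.** Menon and Williamson (2016) studied Bayes-optimal scorers for pairwise and $p$-norm push risks. For the PTop, Adam et al (2020, §4.2) considered linear scorers and convex losses on a sample. They showed that the zero vector is no worse than any weight vector whose top negative score is at least its mean positive score. This too is a direct comparison of two scorers. It gives a sufficient condition for a trivial optimum, but does not describe the set of minimisers.

## 3 PTop optimisers by direct comparison

We first state the theorem and the inequality behind it. The complete proofs are in Appendix A.

### 3.1 The Bayes-optimal scorers

**Proposition 1 (Menon, 2019)** *Let $D$ be any distribution, and $\phi$ a margin loss that attains its minimum and satisfies*

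$$(\forall v<0)\ \ \phi(v)>\phi(0).\tag{2}$$

*Let $\mathcal F^*$ be the set of all scorers $f^*$ such that*

$$(\forall x\in\mathcal X)\ \ f^*(x)\in\begin{cases}\operatorname{argmin}_{v\in\mathbb R}\phi(v)&\text{if }\eta(x)=1\\ \{0\}&\text{if }\eta(x)\in(0,1)\\ (-\infty,0]&\text{if }\eta(x)=0.\end{cases}\tag{3}$$

*Then the Bayes-optimal scorers are exactly the functions $f^*+C$ with $f^*\in\mathcal F^*$ and $C\in\mathbb R$.*

The original statement assumes $\phi(0)<\phi(0^-)$. This implies Equation 2, because $\phi(v)\ge\phi(0^-)$ for $v<0$, and so no generality has been lost.

The proof rests on the following comparison. If $f^*\in\mathcal F^*$, and $f$ is any scorer with top negative $z$, then for every $x\in\operatorname{supp}(P)$ and $x'\in\operatorname{supp}(Q)$,

$$\phi\big(f^*(x)-f^*(x')\big)\ \le\ \phi\big(f^*(x)\big)\ \le\ \phi\big(f(x)-f(z)\big).$$

In words, each positive pays no more against *any* negative under $f^*$ than it pays against the *single* negative $z$ under $f$. Moreover, if the right inequality is always tight, then $f-f(z)$ itself satisfies Equation 3.

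*Example 1* The 0-1 loss with $\phi(0)=1/2$ satisfies Equation 2, and its minimisers form the interval $(0,\infty)$. Up to translation, an optimal scorer is thus positive where $\eta=1$, zero where $\eta\in(0,1)$, and non-positive elsewhere. For the hinge and square-hinge losses, the first condition becomes $f^*(x)\ge1$.

### 3.2 Arbitrary margin losses and trivial scorers

Equation 2 is used only in reading off the equality case, and attainment of the minimum only to ensure that $\mathcal F^*$ is non-empty. Both assumptions are therefore easy to remove.

**Proposition 2** *The conclusion of Proposition 1 holds for every margin loss, once $\{0\}$ in Equation 3 is replaced by $Z_\phi\doteq\{v\le0:\phi(v)=\phi(0)\}$.*

*Example 2* Suppose ties count as full errors, as in Li et al (2014), so that $\phi$ is the indicator of $v\le0$. Then $Z_\phi=(-\infty,0]$, and a scorer is optimal precisely when it places the instances with $\eta=1$ strictly above all others. Noisy instances need no longer be tied.

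Trivial solutions now follow even for the exponential and logistic losses, which have no minimiser.

**Corollary 1** *If $\eta<1$ everywhere, constant scorers are Bayes-optimal for every margin loss. If in addition $\eta>0$ everywhere and Equation 2 holds, no other scorer is Bayes-optimal.*

In particular, the zero weight vector is then optimal among linear scorers, which recovers Menon (2019, Corollary 1).

### 3.3 Discussion of results

Two comments relate our argument to earlier work.

First, several ingredients are inherited. Measuring scores from the top negative is the basis of the method of Li et al (2014). Menon (2019) uses the same device, along with the key fact that a noisy instance cannot outscore the top negative. Averaging a pointwise inequality is also the textbook route to the optimality of the Bayes classifier (Devroye et al, 1996, Chapter 2). Our contribution is the comparison that lets these ideas act on Equation 1 as it stands.

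Second, the original proof is already elementary, so the gain lies in the steps that disappear. That proof:

1. moves the maximum inside the expectation and the loss;
2. splits the objective according to the overlap of the supports;
3. passes to a problem with two constraints, namely that all negative scores are at most zero, and that at least one equals zero;
4. minimises this problem coordinate by coordinate, and translates the solutions back.

Our proof needs neither the interchange nor the constrained problem. This also removes a complication. The second constraint couples the coordinates, and step 4 leaves it aside, although it matters when labels are deterministic. For instance, take $\mathcal X=\{a,b\}$, $\eta(a)=1$, $\eta(b)=0$, and the hinge loss. The scorer with $f^*(a)=1$ and $f^*(b)=-1$ satisfies Equation 3, yet is infeasible for the constrained problem. A complete version of the original route needs a further, easy, argument for such scorers. In ours, they are covered by the same inequality as every other candidate.

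## 4 Conclusion and future work

The characterisation of PTop optimisers is one pointwise inequality together with its equality case, and in this form it extends to all margin losses. Like the original, our proof uses finiteness of $\mathcal X$ to select a top negative. A natural next step is to treat general instance spaces, where such an instance need not exist.

## A Proofs of the results

*Proof (of Proposition 1)* Take any $f^*$ in the non-empty set $\mathcal F^*$, and any scorer $f$. Let $z$ maximise $f$ over $\operatorname{supp}(Q)$, and put $g=f-f(z)$, so that $g\le0$ wherever $\eta<1$. For all $x\in\operatorname{supp}(P)$ and $x'\in\operatorname{supp}(Q)$,

$$\phi\big(f^*(x)-f^*(x')\big)\le\phi\big(f^*(x)\big)\le\phi\big(g(x)\big).\tag{4}$$

The left inequality holds as $f^*(x')\le0$. The right holds as $f^*(x)$ minimises $\phi$ if $\eta(x)=1$, while $g(x)\le0=f^*(x)$ otherwise. Averaging over $x\sim P$ and maximising over $x'$ gives, for every $C\in\mathbb R$,

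$$R_{\mathrm{ptop}}(f^*+C)\le\mathbb E_{\mathsf X\sim P}\big[\phi(f^*(\mathsf X))\big]\le\mathbb E_{\mathsf X\sim P}\big[\phi(g(\mathsf X))\big]\le R_{\mathrm{ptop}}(f),\tag{5}$$

where the last step takes $x'=z$ in Equation 1. So $f^*+C$ is optimal.

If $f$ is optimal too, Equation 5 is tight throughout, and so Equation 4 forces $\phi(g(x))=\phi(f^*(x))$ on $\operatorname{supp}(P)$. Hence $g(x)$ minimises $\phi$ if $\eta(x)=1$, and $g(x)=0$ if $\eta(x)\in(0,1)$, by $g(x)\le 0$ and Equation 2. As $g\le0$ elsewhere, $f=g+f(z)$ with $g\in\mathcal F^*$. ∎

*Proof (of Proposition 2)* If the modified set $\mathcal F^*$ is non-empty, the proof above applies with one change. When $\eta(x)\in(0,1)$, the right inequality of Equation 4 reads $\phi(f^*(x))=\phi(0)\le\phi(g(x))$, with equality exactly when $g(x)\in Z_\phi$.

If $\mathcal F^*$ is empty, then $\phi$ has no minimiser and some $x$ has $\eta(x)=1$. We must show that no scorer $f$ is optimal. Raising $f(x)$ far enough strictly lowers each of the finitely many values $\phi(f(x)-f(x'))$, $x'\in\operatorname{supp}(Q)$. No other term of Equation 1 changes, since $x\notin\operatorname{supp}(Q)$. As $P(x)>0$, the risk strictly decreases. ∎

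*Proof (of Corollary 1)* Apply Proposition 2. If $\eta<1$ everywhere, $\mathcal F^*$ contains the zero scorer. Under the additional assumptions, $Z_\phi=\{0\}$ and every instance has $\eta(x)\in(0,1)$, so $\mathcal F^*$ contains nothing else. ∎
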